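\documentclass{amsart}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tc}{T^{\circ}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Var}{\operatorname{Var}}

\title[Optimal two-sample testing on a phylogenetic tree]{Optimal two-sample testing for the phylogenetic Kantorovich-Rubinstein metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Microbial communities are often compared by placing sequence reads on a phylogenetic tree and applying a permutation test to the weighted UniFrac distance, which is the Kantorovich-Rubinstein (KR) distance on the tree.
For every tree and all sample sizes $4 \le m \le n$, we determine the smallest KR distance between two communities that a test can reliably detect, up to factors that depend only on the error probabilities.
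The answer is computed by two recursions over the tree.
It is the sum of the detection threshold when one community is known and the error of estimating a community from $m \min(m,\sqrt{n})$ reads.
Earlier bounds that apply to all trees lose at least logarithmic factors, and we show that the covering numbers used in the best of them do not determine the answer.
The optimum is attained by a permutation test that uses the $L^2$ version of the KR distance, with branch lengths rescaled by an explicit data-dependent rule.
By contrast, the weighted UniFrac permutation test and each of its $L^p$ variants can miss differences that exceed the optimum by a power of the sample size.
\end{abstract}

\maketitle

\section{Introduction}
\label{S:intro}

Bulk sequencing turns an environmental sample into a large collection of short reads, and phylogenetic placement turns each read into a point on a reference tree.
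A basic question about two such collections is whether they come from the same community.
It is usually answered by a permutation test built on a distance that takes the tree into account.
Such a test has the right level whichever distance is used, but this says nothing about what it will miss.
We ask how large a difference must be before some test can detect it, and which test does so.

This introduction has four parts.
Subsection~\ref{SS:unifrac} recalls the distances and tests in current use, and Subsection~\ref{SS:radius} makes the question precise.
Subsection~\ref{SS:numbers} defines the three features of a tree that enter the answer, and Subsection~\ref{SS:overview} states the results.

\subsection{UniFrac and its permutation test}
\label{SS:unifrac}

Let $T$ be a finite tree with positive branch lengths, regarded as a metric space that contains the interior points of its branches.
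We write $d$ for its metric, $D>0$ for its diameter, $\lambda$ for its length measure, and $[x,y]$ for the arc from $x$ to $y$.
Once a point $o$ has been chosen as the root, $\tau(u) := \{x : u \in [o,x]\}$ is the set of points below $u$.
For a probability distribution $R$ on $T$ we abbreviate $R(\tau(u))$ to $R(u)$.

\citet{EM} showed that the Kantorovich-Rubinstein (KR) distance between two distributions on $T$ is
\begin{equation}
\label{eq:Z1}
Z_1(P,Q) = \int_T |P(u) - Q(u)| \, \lambda(du),
\end{equation}
and that for empirical distributions this is the weighted UniFrac distance of \citet{LHKK}.
For $0<p<\infty$ they also introduced a distance $Z_p$, which is an increasing function of $\int_T |P(u)-Q(u)|^p \, \lambda(du)$.
None of these integrals depends on the root.

Each distance gives a permutation test.
One pools the reads, divides them in all possible ways into two groups of the original sizes, and computes the distance between the empirical distributions of the groups.
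The p-value is the fraction of divisions that give a distance at least as large as the observed one, and the test rejects when this fraction is at most $\alpha$.
Evans and Matsen approximated the null distributions of these tests and compared several values of $p$ on a data set, but they did not analyze power.

We will need one more family of distances.
A \emph{weight} is a bounded Borel function $w \ge 0$ on $T$.
We identify it with the measure $w(A) := \int_A w \, d\lambda$ and put
\[
Z_{2,w}^2(P,Q) := \int_T (P(u)-Q(u))^2 \, w(u) \, \lambda(du).
\]
Thus $Z_{2,w}$ is the distance $Z_2$ for the tree obtained by stretching $T$ locally by the factor $w$.

\subsection{The smallest detectable difference}
\label{SS:radius}

Suppose that we observe $m$ reads from $P$ and $n$ reads from $Q$, all independent, where $4 \le m \le n$.
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.
A test $\psi$, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$.
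Let $\eps(\psi,Q)$ be the infimum of those $\eps>0$ for which $\psi$ rejects with probability at least $1-\beta$ whenever $Z_1(P,Q) \ge \eps$.
The \emph{detection radius} of the tree is
\[
\eps_{m,n}(T) := \inf_\psi \sup_Q \eps(\psi,Q),
\]
where the infimum is over all tests of level $\alpha$.

A useful benchmark is the performance that is possible when $Q$ is known.
Let $\eps_m(Q)$ be the infimum of $\eps(\psi,Q)$ over tests that use only the $m$ reads from $P$ and reject with probability at most $\alpha$ when $P$ is this particular $Q$.
Someone who knows $Q$ can simulate the second sample, so every two-sample test of level $\alpha$ satisfies
\begin{equation}
\label{eq:benchmark}
\eps(\psi,Q) \ge \eps_m(Q).
\end{equation}

We write $a \lesssim b$ when $a \le Cb$ for a constant $C$ that depends only on $\alpha$ and $\beta$, and $a \asymp b$ when $a \lesssim b \lesssim a$.
In particular, these constants do not depend on the size, depth or branch lengths of the tree.

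The order of $\eps_{m,n}(T)$ is known for a star with equal branch lengths, where the problem is that of comparing two multinomial distributions \citep{CDVV,BV,DK}.
For a general tree, the best bounds we know of are those of \citet{LKP}.
They hold on any compact metric space, concern equal sample sizes, and match up to logarithmic factors.
Subsection~\ref{SS:other} describes earlier work more fully.

\subsection{Three numbers attached to a tree}
\label{SS:numbers}

Root $T$ at an arbitrary vertex $\rho$, and set
\[
\nu := \min(m,\sqrt{n}), \qquad N := m\nu.
\]
For equal sample sizes, $N = n^{3/2}$.

The \emph{height} of a point $u$ is $\max\{d(u,x) : x \in \tau(u)\}$.
Let $T_t$ consist of $\rho$ and all points of height at least $t$.
The leaves of this trimmed tree are the points other than $\rho$ that have height exactly $t$, and their number is a right-continuous step function of $t$.
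Let $h$ be the least $t \ge 0$ for which there are at most $N$ of them, and put $\Tc := T_h$.

The other two numbers are
\begin{equation}
\label{eq:JV}
J := \sup_R \int_{\Tc} R(u)^{1/2} \, \lambda(du),
\qquad
V := \sup \Big( \sum_i d(a_i,b_i)^{4/3} R(b_i)^{2/3} \Big)^{3/4}.
\end{equation}
Here $R$ ranges over probability distributions on $T$.
The second supremum is also over finite families of non-overlapping arcs $[a_i,b_i] \subseteq \Tc$ with $b_i$ below $a_i$.
Section~\ref{S:geometry} gives exact recursions for $J$ and $V$.
It also shows that
\[
M := h + J/\sqrt{N}
\]
is, up to absolute constants, the largest mean KR error of the empirical distribution of $\lceil N \rceil$ reads from a distribution on $T$.

\subsection{Overview of results}
\label{SS:overview}

Our main result identifies the detection radius of every tree.

\begin{theorem}
\label{thm:radius}
For every tree $T$ and all $4 \le m \le n$,
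\[
\eps_{m,n}(T) \;\asymp\; \frac{V}{\sqrt{m}} + \frac{J}{\sqrt{N}} + h \;\asymp\; \sup_Q \eps_m(Q) + M.
\]
\end{theorem}

So, on any tree, comparing two samples of size $n$ is as hard as the harder of two other tasks: testing against a known community with $n$ reads, and approximating a community by the empirical distribution of $n^{3/2}$ reads.

In Section~\ref{S:test} we construct a test $\psi^*$ that attains this radius.
It computes a weight $w$ from part of the larger sample by the explicit formula \eqref{eq:weight}, and then applies the $Z_{2,w}$ permutation test to other reads.
It has no tuning parameter, and it does better than the worst case when the community is an easy one.

\begin{theorem}
\label{thm:test}
The test $\psi^*$ has level $\alpha$, and for every $Q$,
\[
\eps_m(Q) \;\le\; \eps(\psi^*,Q) \;\lesssim\; \eps_m(Q) + M.
\]
In particular, $\sup_Q \eps(\psi^*,Q) \asymp \eps_{m,n}(T)$.
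\end{theorem}

Both theorems rest on a decomposition, developed in Section~\ref{S:kernel}, of the tree into arcs along which $R(u)$ is constant to within a factor of two.
Although the subtrees below these arcs are nested, the variance of a quadratic statistic behaves as though they were disjoint.
This lets us treat all scales of the tree at once.
Section~\ref{S:lower} contains the lower bounds and completes the two proofs.

Section~\ref{S:examples} works out some examples.
The last of them shows that no choice of $p$ can take the place of rescaling the branch lengths.

\begin{theorem}
\label{thm:unifrac}
Fix $p>0$ and put $\bar p := \min(p,1)$.
There are trees $T_n$ with diameters tending to $1$, and distributions $P_n,Q_n$ on $T_n$, such that for large $n$
\[
\eps_{n,n}(T_n) \asymp n^{-1/2},
\qquad
Z_1(P_n,Q_n) = \frac{n^{-1/2+\bar p/6}}{2\log n},
\]
and the $Z_p$ permutation test with $n$ reads from each distribution rejects with probability tending to $\alpha$.
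\end{theorem}

\section{The geometry of the trimmed tree}
\label{S:geometry}

In this section the root is $\rho$.
We will often use the following consequence of Fubini's theorem, valid for any weight $w$:
\begin{equation}
\label{eq:fubini}
\int_T R(u) \, w(u) \, \lambda(du) = \int_T w([\rho,x]) \, R(dx).
\end{equation}
An arc $[\rho,x]$ has length at most $h$ outside $\Tc$.
Hence
\begin{equation}
\label{eq:trim}
\int_{T \setminus \Tc} R(u) \, \lambda(du) \le h,
\qquad
Z_1(P,Q) \le 2h + \int_{\Tc} |P(u)-Q(u)| \, \lambda(du).
\end{equation}
It can happen that $\Tc = \{\rho\}$.
In that case $J=V=0$, and we take all weights on $\Tc$ to be zero.

We first compute $J$.
For a vertex $c \ne \rho$ of $\Tc$, let $\ell_c$ be the length of the branch above it.
Put $J_v := 0$ at the leaves of $\Tc$ and
\[
J_v := \Big( \sum_{c \text{ child of } v} (\ell_c + J_c)^2 \Big)^{1/2}
\]
at its other vertices.
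Let $R_0$ be the distribution on the leaves of $\Tc$ for which $R_0(c)/R_0(v) = (\ell_c+J_c)^2/J_v^2$ whenever $c$ is a child of $v$.
Induction from the leaves gives
\[
\int_{\tau(v) \cap \Tc} R_0(u)^{1/2} \, \lambda(du) = R_0(v)^{1/2} J_v,
\qquad
\int_{[v,x]} R_0(u)^{-1/2} \, \lambda(du) = R_0(v)^{-1/2} J_v
\]
for every leaf $x$ of $\Tc$ below $v$.
Define $w_0(u) := J_\rho^{-1} R_0(u)^{-1/2}$ on $\Tc$ and $w_0 := 0$ elsewhere.
Then $w_0([\rho,x]) \le 1$ for all $x \in T$, and $\int_{\Tc} w_0^{-1} \, d\lambda = J_\rho^2$.
By \eqref{eq:fubini} and the Cauchy-Schwarz inequality, $\int_{\Tc} R(u)^{1/2} \, \lambda(du) \le J_\rho$ for every $R$, with equality for $R_0$.
Therefore $J = J_\rho$, and for all $x,y \in T$,
\begin{equation}
\label{eq:w0}
w_0([\rho,x]) \le 1, \qquad w_0([x,y]) \le 2, \qquad \int_{\Tc} \frac{d\lambda}{w_0} = J^2.
\end{equation}

Next, for $K>0$ put
\[
E_K(R) := \int_T \min\Big\{ R(u), \sqrt{R(u)/K} \Big\} \, \lambda(du).
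\]
We claim that
\begin{equation}
\label{eq:M}
M/3 \le \sup_R E_N(R) \le M.
\end{equation}
The upper bound follows from \eqref{eq:trim} and the definition of $J$.
For the lower bound, let $R$ be the average of $R_0$ and the uniform distribution on the leaves of $\Tc$.
On $\Tc$ we have $R(u) \ge 1/(2N)$ and $R(u) \ge R_0(u)/2$, so the integrand is at least $\frac12\sqrt{R_0(u)/N}$.
This gives $E_N(R) \ge J/(2\sqrt{N})$.
On the other hand, if $0<t<h$, then $T_t$ has more than $N$ leaves, and the subtrees of $T$ below them are disjoint.
Choose a point at distance $t$ below each of these leaves, and let $R$ be uniform on the chosen points.
Along the arcs that lead from the leaves to these points we have $R(u)<1/N$, so $E_N(R) \ge t$.
Letting $t$ increase to $h$ proves \eqref{eq:M}.

A binomial proportion with $\lceil N \rceil$ trials and success probability $r \le 1/2$ has mean absolute deviation of order $\min\{r,\sqrt{r/N}\}$ \citep{BK}, and the upper bound holds for all $r$.
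We can arrange that $R(u) \le 1/2$ for $u \ne \rho$ by averaging $R$ with the point mass $\delta_\rho$.
Thus \eqref{eq:Z1} and \eqref{eq:M} give the interpretation of $M$ stated in Subsection~\ref{SS:numbers}.

Finally, we compute $V$.
Moving mass to the leaves of $\Tc$ can be done without decreasing any $R(u)$ with $u \in \Tc$, so we may assume that $R$ is carried by those leaves.
We may also assume that the arcs in \eqref{eq:JV} cover $\Tc$.
The sum is then convex in the position of any endpoint that lies inside a branch, and it cannot jump down when that endpoint reaches a vertex.
So it suffices to consider arcs between vertices.

Let $\Theta(v,x)$ be the largest value of the sum for the part of $\Tc$ below $v$, when this part has mass $1$ and an arc of length $x$ arrives at $v$ from above.
That arc either ends at $v$ or continues towards one child.
The sum is homogeneous of degree $2/3$ in the mass, and for $a_c \ge 0$ the maximum of $\sum_c r_c^{2/3} a_c$ over probability vectors $(r_c)$ is $(\sum_c a_c^3)^{1/3}$.
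Hence $\Theta(v,x) = x^{4/3}$ at a leaf, while at other vertices
\[
\begin{split}
\Theta(v,0)^3 &= \sum_{c} \Theta(c,\ell_c)^3, \\
\Theta(v,x) &= \max\Big\{ x^{4/3} + \Theta(v,0), \;
\max_c \Big( \Theta(c,x+\ell_c)^3 + \sum_{c' \ne c} \Theta(c',\ell_{c'})^3 \Big)^{1/3} \Big\},
\end{split}
\]
where $c$ and $c'$ run over the children of $v$.
Then $V = \Theta(\rho,0)^{3/4}$.
Only distances from $v$ to its ancestors occur as values of $x$, so the number of operations is at most quadratic in the number of vertices.

\section{The covariance kernel of a stretched tree}
\label{S:kernel}

The fluctuations of the empirical version of $R(u)$ are described by the kernel
\[
\Gamma_R(u,v) := R(\tau(u) \cap \tau(v)) - R(u)R(v).
\]
For a given root and a finite measure $\omega$ on $T$, put
\[
\begin{split}
\|\omega\|_R^2 &:= \iint \Gamma_R(u,v)^2 \, \omega(du) \, \omega(dv), \\
H_R(\omega)^2 &:= \iint R(\tau(u) \cap \tau(v))^2 \, \omega(du) \, \omega(dv).
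\end{split}
\]
For a weight $w$, the quantity $\|w\|_R^2$ is proportional to the sum of the squared coefficients in the $\chi^2$ approximation of \citet{EM}, applied to the stretched tree with pooled distribution $R$.
It does not depend on the root, because moving the root changes $\Gamma_R(u,v)$ at most by a sign for almost all $(u,v)$.

If $X$ has distribution $R$, then $u \mapsto 1_{\tau(u)}(X)$ is a random element of $L^2(\omega)$.
Its covariance operator has Hilbert-Schmidt norm $\|\omega\|_R$.
Its second moment operator dominates the covariance operator and has Hilbert-Schmidt norm $H_R(\omega)$.
So, for any root,
\begin{equation}
\label{eq:centering}
\|\omega\|_R \le H_R(\omega).
\end{equation}

\subsection{Arcs of nearly constant mass}
\label{SS:arcs}

A \emph{median} of $R$ is a point $o$ such that every component of $T \setminus \{o\}$ has mass at most $1/2$.
The medians are the minimizers of the convex function $x \mapsto \int d(x,y) \, R(dy)$, and we always choose the one nearest to $\rho$.
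In particular, the median is $\rho$ when $R(\{\rho\}) \ge 1/2$.

In this subsection the root is the median $o$ of $R$, so that $R(u) \le 1/2$ for $u \ne o$.
Call two points \emph{comparable} if one is below the other.
The subtrees below incomparable points are disjoint.
For comparable points $u,v \ne o$ we have
\begin{equation}
\label{eq:comparable}
\Gamma_R(u,v) \ge \tfrac12 R(\tau(u) \cap \tau(v)).
\end{equation}
It follows that $H_R(w) \le 2\|w\|_R$ for every weight $w$.

For $r \in \{1/2,1/4,\ldots\}$, consider the set of $u \ne o$ with $r/2 < R(u) \le r$.
Two points of this set that lie below a third must be comparable, since otherwise their subtrees would be disjoint and have total mass greater than $r$.
Two points that lie above a third are always comparable.
Comparability is therefore an equivalence relation on the set.
Because $R(u)$ is monotone along paths from $o$, each class is an interval of such a path.

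We call these classes, for all $r$, the \emph{mass arcs} of $R$.
A mass arc $\pi$ has a level $r_\pi = r$ and a length $\ell_\pi := \lambda(\pi)$.
The mass arcs partition $\{u \ne o : R(u)>0\}$.
Points in different arcs of the same level are incomparable, so there are fewer than $2/r$ arcs of level $r$.

The central estimate is that, for every finite measure $\omega$ with no atom at $o$,
\begin{equation}
\label{eq:decouple}
\frac{1}{16} \sum_\pi \big( \omega(\pi) r_\pi \big)^2
\;\le\; \|\omega\|_R^2 \;\le\;
10 \sum_\pi \big( \omega(\pi) r_\pi \big)^2 .
\end{equation}
The first inequality holds because $\Gamma_R \ge r_\pi/4$ on $\pi \times \pi$, by \eqref{eq:comparable}.

For the second, put $a_\pi := \omega(\pi) r_\pi$.
For $i \ge 0$, let $\mathcal{A}_i$ be the set of pairs $(\pi,\pi')$ such that $r_{\pi'} = 2^{-i} r_\pi$ and some point of $\pi'$ is below some point of $\pi$.
Only comparable pairs of points contribute to $H_R(\omega)$, so
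\[
H_R(\omega)^2
\le 2 \sum_{i \ge 0} \sum_{(\pi,\pi') \in \mathcal{A}_i} \omega(\pi) \omega(\pi') r_{\pi'}^2
= 2 \sum_{i \ge 0} 2^{-i} \sum_{(\pi,\pi') \in \mathcal{A}_i} a_\pi a_{\pi'} .
\]
A given $\pi'$ is the second member of at most one pair in $\mathcal{A}_i$, because the ancestors of points of $\pi'$ are mutually comparable.
A given $\pi$ is the first member of at most $2^{i+1}$ pairs.
Indeed, its partners supply finitely many disjoint subtrees, each of mass greater than $2^{-i-1} r_\pi$, and all of these lie below a single point of $\pi$.
By the Cauchy-Schwarz inequality, the last inner sum is at most $2^{(i+1)/2} \sum_\pi a_\pi^2$.
Since $2\sqrt{2} \sum_{i \ge 0} 2^{-i/2} < 10$, the second inequality in \eqref{eq:decouple} follows from \eqref{eq:centering}.

\subsection{Changing the distribution}

A weight will be chosen with one distribution in mind and then used on reads from another.
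The cost of doing so is controlled by the distance $Z_{2,w}$ itself: if $w([x,y]) \le L$ for all $x,y \in T$, then any two distributions $R,R'$ satisfy
\begin{equation}
\label{eq:change}
\|w\|_{R'}^2 \le 8 \|w\|_R^2 + 4L \, Z_{2,w}^2(R,R').
\end{equation}
To see this, root the tree at the median $o$ of $R$.
By \eqref{eq:centering},
\[
\|w\|_{R'}^2 \le H_{R'}(w)^2 = 2 \int_T w([o,v]) \, R'(v)^2 \, w(v) \, \lambda(dv).
\]
Inserting $R'(v)^2 \le 2R(v)^2 + 2(R'(v)-R(v))^2$ bounds the right side by $2H_R(w)^2 + 4L Z_{2,w}^2(R,R')$, and we saw above that $H_R(w) \le 2\|w\|_R$.

\subsection{Choosing the branch lengths}

Let $w$ be a weight that is positive on $\Tc$.
By \eqref{eq:trim} and the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:Z1Z2}
Z_1(P,Q) \le 2h + Z_{2,w}(P,Q) \Big( \int_{\Tc} \frac{d\lambda}{w} \Big)^{1/2}.
\end{equation}
A good weight should therefore make both $\int_{\Tc} w^{-1} \, d\lambda$ and $\|w\|_R$ small.

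There is a limit to how well this can be done.
Let $I_1,I_2,\ldots$ be non-overlapping intervals in $\Tc$ and let $r_i \ge 0$.
Since $\lambda(I_i)^2 \le w(I_i) \int_{I_i} w^{-1} \, d\lambda$, H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\Big( \sum_i \lambda(I_i)^{4/3} r_i^{2/3} \Big)^{3/2}
\le \Big( \sum_i \big( w(I_i) r_i \big)^2 \Big)^{1/2} \int_{\Tc} \frac{d\lambda}{w}.
\end{equation}
For the mass arcs of $R$, put $\ell_\pi^\circ := \lambda(\pi \cap \Tc)$ and
\[
B(R) := \Big( \sum_\pi (\ell_\pi^\circ)^{4/3} r_\pi^{2/3} \Big)^{3/4}.
\]
This is finite, as the number of arcs of any one level is at most the number of tips of $T$.
From \eqref{eq:holder} and \eqref{eq:decouple} we obtain
\begin{equation}
\label{eq:Bdual}
B(R)^2 \le 4 \|w\|_R \int_{\Tc} \frac{d\lambda}{w}.
\end{equation}

We use the weight that gives equality in \eqref{eq:holder}, but cap it by a multiple of $w_0$.
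Define
\begin{equation}
\label{eq:weight}
w_R(u) := \min\Big\{ \nu w_0(u), \; \big( B(R)^2 \, \ell_\pi^\circ \, r_\pi^2 \big)^{-1/3} \Big\}
\end{equation}
when $u$ belongs to a mass arc $\pi$ of $R$ with $\ell_\pi^\circ>0$, and $w_R(u) := \nu w_0(u)$ otherwise.
The second entry of the minimum ensures that $\sum_\pi (w_R(\pi) r_\pi)^2 \le 1$, and the integral of its reciprocal over all the sets $\pi \cap \Tc$ is $B(R)^2$.
So \eqref{eq:w0} and \eqref{eq:decouple} give
\begin{equation}
\label{eq:wR}
w_R([x,y]) \le 2\nu,
\qquad
\|w_R\|_R^2 \le 10,
\qquad
\int_{\Tc} \frac{d\lambda}{w_R} \le B(R)^2 + \frac{J^2}{\nu}.
\end{equation}

We end the section by showing that
\begin{equation}
\label{eq:BV}
\sup_Q B(Q) \lesssim V \lesssim \sup_Q B(Q) + J/\sqrt{\nu}.
\end{equation}
Let $Q$ have median $o$, and split each set $\pi \cap \Tc$ into its parts on and off $[\rho,o]$.
The parts on $[\rho,o]$ have total length at most $V$, as one sees by using a single arc in \eqref{eq:JV}.
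The parts off $[\rho,o]$ are disjoint intervals that descend from $\rho$ as well as from $o$.
On them $Q(u)$ is the same for both roots and exceeds $r_\pi/2$.
Each of the two families therefore contributes at most a constant times $V^{4/3}$ to $B(Q)^{4/3}$, which proves the first inequality.

For the second, take $R$ and arcs $[a_i,b_i]$ as in \eqref{eq:JV}, and put $Q := (R+\delta_\rho)/2$.
The median of $Q$ is $\rho$, so \eqref{eq:comparable} gives $\Gamma_Q \ge R(b_i)/4$ almost everywhere on $[a_i,b_i]^2$.
Applying \eqref{eq:holder} with $w = w_Q$, and then \eqref{eq:wR}, we find
\[
\Big( \sum_i d(a_i,b_i)^{4/3} R(b_i)^{2/3} \Big)^{3/2}
\le 4 \|w_Q\|_Q \int_{\Tc} \frac{d\lambda}{w_Q}
\lesssim B(Q)^2 + \frac{J^2}{\nu}.
\]

\section{An optimal permutation test}
\label{S:test}

Put $k := \min(m,\lfloor n/2 \rfloor)$, so that $k \ge 2$ and $k \ge m/3$.
The test $\psi^*$ has three steps.
\begin{enumerate}
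\item Set aside the first $k$ reads of each sample.
\item Let $\hat Q$ be the empirical distribution of the other $n-k$ reads from $Q$, and compute $w := w_{\hat Q}$ from \eqref{eq:weight}.
\item Apply the $Z_{2,w}$ permutation test to the $2k$ reads that were set aside.
\end{enumerate}
If $P=Q$, these $2k$ reads are exchangeable given $\hat Q$, so $\psi^*$ has level $\alpha$.
Once the tree has been trimmed and the reads sorted along its branches, the weight and each evaluation of the statistic take time linear in the number of vertices and reads.

\subsection{Power for fixed branch lengths}
\label{SS:power}

Fix a weight $w$ with $w([x,y]) \le L$ for all $x,y$, and suppose that $s := Z_{2,w}^2(P,Q) > 0$.
We show that there is a constant $C_1$, depending only on $\alpha$ and $\beta$, such that the $Z_{2,w}$ permutation test with $k$ reads from each distribution rejects with probability at least $1-\beta/2$ whenever
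\begin{equation}
\label{eq:power}
s \ge C_1 \Big( \frac{\|w\|_Q}{k} + \frac{L}{k^2} \Big).
\end{equation}
The argument combines the two-moment method of \citet{KBW} with \eqref{eq:change}.

Put $R := (P+Q)/2$ and $\sigma := \|w\|_R$.
Represent a read at $z$ by the function $u \mapsto 1_{\tau(u)}(z) - R(u)$ in $L^2(w)$, and let $\phi_1,\ldots,\phi_{2k}$ represent the pooled reads.
For a division into two groups of size $k$, let $S_=$ and $S_{\ne}$ be the sums of $\langle \phi_i,\phi_j \rangle$ over ordered pairs $i \ne j$ that lie in the same group and in different groups, respectively.
The squared $Z_{2,w}$ distance between the groups is $k^{-2}(\sum_i \|\phi_i\|^2 + S_= - S_{\ne})$.
Since $S_= + S_{\ne}$ does not depend on the division, this distance orders the divisions in the same way as
\[
U := \frac{S_=}{k(k-1)} - \frac{S_{\ne}}{k^2} =: \sum_{i \ne j} c_{ij} \langle \phi_i,\phi_j \rangle .
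\]
We may thus work with $U$.
Note that $\sum_{i \ne j} c_{ij}^2 \le 6/k^2$.

Consider first the observed division.
Write $\Delta(u) := P(u)-Q(u)$, so that $\|\Delta\|^2 = s$.
Then $\phi_i = \pm\Delta/2 + e_i$, where the sign records the sample and the $e_i$ are independent and centered.
Expanding gives
\[
U = s + \frac{2}{k} \sum_i \pm \langle \Delta,e_i \rangle + \sum_{i \ne j} c_{ij} \langle e_i,e_j \rangle ,
\]
and the two sums are centered and uncorrelated.
The covariance operators of a read under $P$, $Q$ and $R$ satisfy $C_P + C_Q \preceq 2C_R$, and $C_R$ has Hilbert-Schmidt norm $\sigma$.
Hence $\langle \Delta,(C_P+C_Q)\Delta \rangle \le 2\sigma s$ and $\E\langle e_i,e_j \rangle^2 \le 4\sigma^2$ for $i \ne j$.
It follows that
\begin{equation}
\label{eq:varU}
\E U = s, \qquad \Var U \le \frac{8\sigma s}{k} + \frac{48\sigma^2}{k^2}.
\end{equation}

Now let $U^*$ be the value of $U$ for a uniformly random division, and write $\E^*$ for expectation given the reads.
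List the $\phi_i$ in uniformly random order as $x_1,\ldots,x_k,y_1,\ldots,y_k$, and put
\[
U' := \frac{1}{k(k-1)} \sum_{a \ne b} \langle x_a-y_a, x_b-y_b \rangle .
\]
Averaging $U'$ over the orderings within the two groups gives $U^*$, so $\E^* (U^*)^2 \le \E^* (U')^2$.
Exchanging $x_a$ and $y_a$ changes the sign of $x_a-y_a$, and such exchanges, made independently for each $a$, preserve the law of the list.
Therefore
\[
\E^* (U')^2
= \frac{2}{k^2(k-1)^2} \, \E^* \sum_{a \ne b} \langle x_a-y_a, x_b-y_b \rangle^2
\le \frac{32}{k^4} \sum_{i \ne j} \langle \phi_i,\phi_j \rangle^2 .
\]
Since $P,Q \le 2R$, each term of the last sum has mean at most $4\sigma^2$, and so
\begin{equation}
\label{eq:varUstar}
\E \, \E^* (U^*)^2 \le 512 \, \sigma^2/k^2 .
\end{equation}

If $U \ge s/2$ and $\E^*(U^*)^2 \le \alpha s^2/4$, then the p-value is at most $\alpha$ by Markov's inequality.
By \eqref{eq:varU} and \eqref{eq:varUstar}, the probability that one of these conditions fails is at most
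\[
32 \, \frac{\sigma}{ks} + \Big( 192 + \frac{2048}{\alpha} \Big) \Big( \frac{\sigma}{ks} \Big)^2 .
\]
Finally, $Z_{2,w}^2(Q,R) = s/4$, so \eqref{eq:change} gives $\sigma^2 \le 8\|w\|_Q^2 + Ls$.
Under \eqref{eq:power} we thus have $(\sigma/ks)^2 \le 8/C_1^2 + 1/C_1$, and the failure probability is at most $\beta/2$ when $C_1$ is large enough.

\subsection{Estimated branch lengths}

The distribution $\hat Q$ may be a poor estimate of $Q$, and it may miss most of the branches that $Q$ charges.
The cap in \eqref{eq:weight} is what makes this harmless.
By \eqref{eq:fubini} and \eqref{eq:w0}, with the root at $\rho$,
\[
\E Z_{2,w_0}^2(Q,\hat Q) \le \frac{1}{n-k} \int_T Q(u) \, w_0(u) \, \lambda(du) \le \frac{2}{n} \le \frac{2}{\nu^2}.
\]
So, with probability at least $1-\beta/2$, we have $\nu^2 Z_{2,w_0}^2(Q,\hat Q) \le 4/\beta$.
Fix a value of $\hat Q$ for which this holds.
For every weight $w \le \nu w_0$ we may take $L = 2\nu$ in \eqref{eq:change}, and then $4L Z_{2,w}^2(Q,\hat Q) \le 32/\beta$.
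Using \eqref{eq:change} in both directions, together with \eqref{eq:wR}, we get
\[
\|w_{\hat Q}\|_Q \lesssim 1, \qquad \|w_Q\|_{\hat Q} \lesssim 1.
\]
The second of these bounds, inserted in \eqref{eq:Bdual} with $R=\hat Q$ and $w=w_Q$, shows that $B(\hat Q)^2 \lesssim B(Q)^2 + J^2/\nu$.
By \eqref{eq:wR} again,
\[
\int_{\Tc} \frac{d\lambda}{w_{\hat Q}} \lesssim B(Q)^2 + \frac{J^2}{\nu}.
\]

Since $\nu \le m \le 3k$, the right side of \eqref{eq:power} for $w = w_{\hat Q}$ is at most a constant times $1/m$.
By \eqref{eq:Z1Z2}, condition \eqref{eq:power} therefore holds as soon as
\[
Z_1(P,Q) > 2h + C_2 \Big( \frac{B(Q)^2}{m} + \frac{J^2}{m\nu} \Big)^{1/2}
\]
for a suitable constant $C_2$.
(If $\Tc = \{\rho\}$, no $P$ satisfies this, by \eqref{eq:trim}.)
The reads that were set aside are independent of $\hat Q$, so Subsection~\ref{SS:power} applies conditionally, and $\psi^*$ rejects with probability at least $1-\beta$.
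We conclude that for every $Q$,
\begin{equation}
\label{eq:upper}
\eps(\psi^*,Q) \lesssim \frac{B(Q)}{\sqrt{m}} + M.
\end{equation}

\begin{remark}
One may instead use any number $b \ge 2/\alpha$ of independent random divisions, rejecting when $(1+b')/(1+b) \le \alpha$, where $b'$ of them give a distance at least as large as the observed one.
The level is still $\alpha$.
If the exact p-value is at most $\alpha\beta/4$, then $b' \le \alpha b/2$ with probability at least $1-\beta/2$.
So \eqref{eq:upper}, applied with $(\alpha\beta/4,\beta/2)$ in place of $(\alpha,\beta)$, gives the same bound for this version.
\end{remark}

\section{Limits of detection}
\label{S:lower}

There are two obstacles to detection.
The first is present even when $Q$ is known.
The second arises because the reads from $Q$ reveal little about its rare components.

\subsection{Perturbing a known community}
\label{SS:known}

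Root the tree at the median $o$ of $Q$, and consider the mass arcs of $Q$.
Call a family $(f_\pi)$ \emph{admissible} if $0 \le f_\pi \le 1$ and $m^2 \sum_\pi r_\pi^2 f_\pi^4 \le 1$.
Put
\[
\Phi = \Phi(Q) := \sup\Big\{ \sum_\pi \ell_\pi r_\pi f_\pi : f \text{ admissible} \Big\},
\]
which is at most $2D$.
We will show that
\begin{equation}
\label{eq:known}
\eps_m(Q) \gtrsim \Phi(Q).
\end{equation}

The plan is to change the mass below each arc $\pi$ by a random fraction of order $f_\pi$.
These changes accumulate along a path from the root and could make the density negative.
We avoid this by making a change only where $f$ sets a new record.

Assume that $\Phi>0$.
Choose an admissible $f$ with $\sum_\pi \ell_\pi r_\pi f_\pi \ge \Phi/4$, supported on finitely many arcs of positive length, whose nonzero values are powers of $2$.
From now on consider only arcs in its support.
Let $u_\pi$ be the midpoint of $\pi$, and say that $\pi'$ \emph{precedes} $\pi$ if $u_{\pi'} \in [o,u_\pi]$.
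Call $\pi$ a \emph{record} if $f_\pi > f_{\pi'}$ for every other $\pi'$ that precedes it.
For independent uniform signs $\xi_\pi$ and a constant $0 < \delta \le 1/4$, put
\[
F_\xi(x) := \delta \sum_{\pi \text{ record}} \xi_\pi f_\pi \big( 1_{\tau(u_\pi)}(x) - Q(u_\pi) \big).
\]
For a given $x$, the records with $x \in \tau(u_\pi)$ have distinct values $f_\pi$, and so these values sum to at most $2$.
Hence $|F_\xi| \le 4\delta \le 1$, and $P_\xi(dx) := (1+F_\xi(x)) \, Q(dx)$ is a probability distribution.
Moreover,
\begin{equation}
\label{eq:rademacher}
P_\xi(u) - Q(u) = \delta \sum_{\pi \text{ record}} \xi_\pi f_\pi \Gamma_Q(u,u_\pi).
\end{equation}

Given $\pi$, let $\pi'$ be the arc nearest the root among those that maximize $f$ over the arcs preceding $\pi$.
Then $\pi'$ is a record and $f_{\pi'} \ge f_\pi$.
If $u$ is in the half of $\pi$ nearer the root, both $u$ and $u_{\pi'}$ lie on $[o,u_\pi]$, so $\Gamma_Q(u,u_{\pi'}) \ge r_\pi/4$ by \eqref{eq:comparable}.
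The mean absolute value of \eqref{eq:rademacher} is at least the absolute value of any one coefficient, and is thus at least $\delta f_\pi r_\pi/4$.
Writing $Z_\xi := Z_1(P_\xi,Q)$ and integrating, we get
\[
\E Z_\xi \ge \frac{\delta}{8} \sum_\pi \ell_\pi r_\pi f_\pi \ge \frac{\delta\Phi}{32}.
\]
By Khintchine's inequality, the $L^2$ norm of \eqref{eq:rademacher} is at most $\sqrt{2}$ times its $L^1$ norm.
Minkowski's inequality then gives $\E Z_\xi^2 \le 2(\E Z_\xi)^2$.
By the Paley-Zygmund inequality, the event $\mathcal{E} := \{Z_\xi \ge \delta\Phi/64\}$ has probability at least $1/8$.
This event is invariant under $\xi \mapsto -\xi$.

Let $\chi^2$ be the chi-square divergence from $Q^{\otimes m}$ of the average of $P_\xi^{\otimes m}$ over $\xi \in \mathcal{E}$.
For an independent copy $\xi'$ of $\xi$ we have $\int F_\xi F_{\xi'} \, dQ = \xi^\top A \xi'$, where $A$ is the symmetric matrix, indexed by records, with entries $\delta^2 f_\pi f_{\pi'} \Gamma_Q(u_\pi,u_{\pi'})$.
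Using the symmetry of $\mathcal{E}$,
\[
\begin{split}
\chi^2
&= \E\big[ (1+\xi^\top A \xi')^m - 1 \bigm| \xi,\xi' \in \mathcal{E} \big] \\
&\le \E\big[ \cosh(m \, \xi^\top A \xi') - 1 \bigm| \xi,\xi' \in \mathcal{E} \big]
\le 64 \big( \E \exp(m \, \xi^\top A \xi') - 1 \big).
\end{split}
\]
Since $\cosh x \le e^{x^2/2}$, the last expectation can only increase if we replace first $\xi$ and then $\xi'$ by standard Gaussian vectors.

Let $a_i$ be the eigenvalues of $A$.
Applying \eqref{eq:decouple} to the measure $\omega$ that has an atom of size $f_\pi^2$ at $u_\pi$ for each record $\pi$ gives
\[
m^2 \sum_i a_i^2 = m^2 \delta^4 \|\omega\|_Q^2 \le 10 \, \delta^4 m^2 \sum_\pi r_\pi^2 f_\pi^4 \le 10 \, \delta^4 .
\]
The Gaussian expectation is therefore $\prod_i (1-m^2 a_i^2)^{-1/2} \le (1-10\delta^4)^{-1/2}$.
For small enough $\delta$, depending only on $\alpha$ and $\beta$, the total variation distance between the average and $Q^{\otimes m}$ is less than $1-\alpha-\beta$.
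A test that rejects $Q$ with probability at most $\alpha$ then has power less than $1-\beta$ against some $P_\xi$ with $\xi \in \mathcal{E}$.
This proves \eqref{eq:known}.

We draw three consequences.
The first is that for every $Q$,
\begin{equation}
\label{eq:BPhi}
\frac{B(Q)}{\sqrt{m}} \lesssim \Phi(Q) + \frac{J}{m} \lesssim \eps_m(Q) + M.
\end{equation}
The second inequality here follows from \eqref{eq:known} and $N \le m^2$.
The first is trivial if $\Phi=0$, for then all mass arcs have length zero.
Otherwise put
\[
f_\pi := \min\Big\{ 1, \Big( \frac{\ell_\pi}{m^2 \Phi r_\pi} \Big)^{1/3} \Big\},
\]
so that $\ell_\pi r_\pi f_\pi \ge \Phi \, m^2 r_\pi^2 f_\pi^4$.
Suppose that $\kappa := m^2 \sum r_\pi^2 f_\pi^4 > 1$ for some finite set of arcs.
Then $\kappa^{-1/4} f$, restricted to that set, is admissible and has value at least $\kappa^{3/4}\Phi > \Phi$, which is impossible.
So $f$ is admissible, and $\sum_\pi \ell_\pi r_\pi f_\pi \le \Phi$.

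When $f_\pi<1$ we have $\ell_\pi^{4/3} r_\pi^{2/3} = (m^2\Phi)^{1/3} \ell_\pi r_\pi f_\pi$, so these arcs contribute at most $m^{2/3}\Phi^{4/3}$ to $B(Q)^{4/3}$.
The arcs with $f_\pi=1$ satisfy $\sum \ell_\pi^\circ r_\pi \le \Phi$.
They also satisfy $\sum (\ell_\pi^\circ)^2 \le 2J^2$, because $(\ell_\pi^\circ)^2 \le 2\int_{\pi \cap \Tc} w_0^{-1} \, d\lambda$ by \eqref{eq:w0}.
By H\"older's inequality they contribute at most $\Phi^{2/3}(2J^2)^{1/3}$.
Hence $B(Q)/\sqrt{m} \lesssim \Phi + (\Phi J/m)^{1/2}$, and \eqref{eq:BPhi} follows.

The second consequence is that
\begin{equation}
\label{eq:twopoint}
\eps_{m,n}(T) \gtrsim D/\sqrt{m}.
\end{equation}
Indeed, if $Q$ is uniform on the two ends of a longest arc, it has at most two mass arcs, of level $1/2$ and total length $D$.
The choice $f_\pi = m^{-1/2}$ is admissible, and we apply \eqref{eq:known} and \eqref{eq:benchmark}.

The third is that
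\begin{equation}
\label{eq:largen}
\eps_{m,n}(T) \gtrsim M \quad \text{if } n \ge m^2.
\end{equation}
In this case $N=m^2$.
Given $R$, let $Q := (R+\delta_\rho)/2$, whose median is $\rho$, and put $f_\pi := 8^{-1/4} \min\{1,(m^2 r_\pi)^{-1/2}\}$.
There are fewer than $2/r$ arcs of level $r$, so
\[
m^2 \sum_\pi r_\pi^2 f_\pi^4 \le \frac14 \sum_{r} \min\Big\{ m^2 r, \frac{1}{m^2 r} \Big\} \le 1.
\]
Since $r_\pi f_\pi = 8^{-1/4}\min\{r_\pi,\sqrt{r_\pi/N}\}$ and $r_\pi \ge R(u)/2$ on $\pi$, we get $\Phi(Q) \gtrsim E_N(R)$.
Now \eqref{eq:largen} follows from \eqref{eq:M}.

\subsection{Masking by an unknown community}

We now show that
\begin{equation}
\label{eq:smalln}
\eps_{m,n}(T) \gtrsim M \quad \text{if } n \le m^2.
\end{equation}
Here $N = m\sqrt{n}$ and the root is $\rho$.
We hide differences among many rare species behind some more abundant ones, as is done for multinomial data by \citet{BFRSW} and \citet{DK}, and we scatter the species at random over the tree.

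By \eqref{eq:M} we can choose $R$ with $E_N(R) \ge M/4$.
Put $\eta := (1-\alpha-\beta)/5$.
For a constant $a \ge 2$, to be chosen large in terms of $\eta$, put
\[
m_1 := am, \quad n_1 := an, \quad K := \lceil a m_1 \sqrt{n_1} \rceil, \quad t := m_1/K, \quad \theta := n_1/K.
\]
Since $n_1 \le m_1^2$, we have $t \le \theta \le 1/a$.

Generate $K$ species independently.
Species $i$ has a location $x_i$ drawn from $R$.
Independently of its location, it is \emph{abundant} with probability $\theta$ and \emph{rare} otherwise.
An abundant species has masses $p_i = q_i = 1/n_1$, and a rare one has $q_i = 1/K$.
In the \emph{null model} a rare species has $p_i = 1/K$.
In the \emph{alternative model} it has $p_i = 0$ or $p_i = 2/K$ with equal probability.
Let $|p|$ and $|q|$ be the total masses, and let $P$ and $Q$ be the normalizations of $\sum_i p_i \delta_{x_i}$ and $\sum_i q_i \delta_{x_i}$.
(If $|p|=0$, define $P$ arbitrarily.)
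In the null model, $P=Q$.
The data are the locations together with counts $X_i$ and $Y_i$ that, given everything else, are independent and Poisson with means $m_1 p_i$ and $n_1 q_i$.

We first check that the data have nearly the same law in the two models.
The locations are independent of the counts and have the same law in both.
Let $\Lambda_0$ and $\Lambda_1$ be the two laws of $(X_i,Y_i)$, and write $\Poi_t$ for the Poisson mass function with mean $t$.
Then
\[
\Lambda_1(x,y) - \Lambda_0(x,y) = (1-\theta) \, g(x) \Poi_\theta(y),
\qquad
g := \tfrac12 \Poi_0 + \tfrac12 \Poi_{2t} - \Poi_t .
\]
We have $|g(0)| \le t^2/2$, $|g(1)| \le t^2$, and $|g(x)| \le (2t)^x/x!$ for $x \ge 2$.
The rare and the abundant species give, respectively,
\[
\Lambda_0(x,y) \ge (1-\theta) \Poi_t(x) \Poi_\theta(y),
\qquad
\Lambda_0(x,y) \ge \frac{\theta e^{-2} (t/\theta)^x}{x! \, y!}.
\]
Using the first bound for $x \le 1$ and the second for $x \ge 2$, we obtain
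\[
\sum_{x,y} \frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}
\le e^t \Big( \frac{t^4}{4} + t^3 \Big) + \frac{e^2}{\theta} \sum_{x \ge 2} \frac{(4t\theta)^x}{x!} \sum_{y \ge 0} \frac{\theta^{2y}}{y!}
\le C t^2 \theta
\]
for an absolute constant $C$.
Since $K t^2 \theta = m_1^2 n_1/K^2 \le a^{-2}$, the chi-square divergence for all $K$ species is at most $e^{C/a^2}-1$.
For large $a$, the total variation distance between the two laws of the data is thus at most $\eta$.

Next we examine the alternative model.
The total $|q|$ has mean $2-\theta$ and variance at most $2/n_1$, and $|p|-|q|$ has mean $0$ and variance at most $1/K$.
For large $a$, Chebyshev's inequality shows that with probability at least $1-2\eta$,
\begin{equation}
\label{eq:enough}
|p|,|q| \in [1,3], \qquad \sum_i X_i \ge m, \qquad \sum_i Y_i \ge n.
\end{equation}
We now fix $a$, so that $N \le K \lesssim N$.
Put
\[
W(u) := K \sum_i (p_i-q_i) 1_{\tau(u)}(x_i),
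\qquad
G := \frac{1}{K} \int_T |W(u)| \, \lambda(du).
\]
We have $|p|(P(u)-Q(u)) = W(u)/K + (|q|-|p|)Q(u)$, and $\int_T Q(u) \, \lambda(du) \le D$.
So, on the event \eqref{eq:enough},
\begin{equation}
\label{eq:G}
3 Z_1(P,Q) \ge G - D \, \big| |p|-|q| \big| .
\end{equation}

The variable $W(u)$ is a sum of independent symmetric variables with values in $\{0,\pm 1\}$.
Its variance is $v := K(1-\theta)R(u)$, and its fourth moment is at most $v+3v^2$.
H\"older's inequality gives
\[
\E|W(u)| \ge \frac{v^{3/2}}{(v+3v^2)^{1/2}} \ge \tfrac12 \min(v,\sqrt{v})
\]
when $v>0$.
Hence $\E G \ge \frac14 E_K(R) \ge \frac14 \sqrt{N/K} \, E_N(R) \gtrsim M$.
Resampling one species changes $G$ by at most $2D/K$, so $\Var G \le 2D^2/K$ by the Efron-Stein inequality.
Since $K \ge m$, there are constants $c_3,C_3>0$ such that the right side of \eqref{eq:G} is at least $c_3 M - C_3 D/\sqrt{m}$ with probability at least $1-\eta$.

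If $c_3 M \le 2C_3 D/\sqrt{m}$, then \eqref{eq:smalln} follows from \eqref{eq:twopoint}.
Otherwise, with probability at least $1-3\eta$ in the alternative model, \eqref{eq:enough} holds and $Z_1(P,Q) \ge c_3 M/6$.
Suppose that some test $\psi$ of level $\alpha$ had $\sup_Q \eps(\psi,Q) < c_3 M/6$.
Form two lists that contain $X_i$ and $Y_i$ copies of each $x_i$, and put each list in random order.
Apply $\psi$ to their first $m$ and first $n$ entries, accepting if either list is too short.
Given the species and the lengths of the lists, the entries are independent reads from $P$ and $Q$.
This procedure therefore rejects with probability at most $\alpha$ in the null model, and at least $1-\beta-3\eta = \alpha+2\eta$ in the alternative model.
That contradicts the total variation bound and proves \eqref{eq:smalln}.

\subsection{Combining the bounds}

By \eqref{eq:largen} and \eqref{eq:smalln}, $M \lesssim \eps_{m,n}(T)$ for all sample sizes.
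Together with \eqref{eq:upper}, \eqref{eq:BPhi} and \eqref{eq:benchmark}, this gives
\[
\eps_{m,n}(T)
\le \sup_Q \eps(\psi^*,Q)
\lesssim \sup_Q \frac{B(Q)}{\sqrt{m}} + M
\lesssim \sup_Q \eps_m(Q) + M
\lesssim \eps_{m,n}(T).
\]
By \eqref{eq:BV} and $J/\sqrt{m\nu} \le M$, the middle expression is of order $V/\sqrt{m} + M$.
This proves Theorem~\ref{thm:radius}.
The inequalities \eqref{eq:benchmark}, \eqref{eq:upper} and \eqref{eq:BPhi} for a single $Q$ prove Theorem~\ref{thm:test}.

\begin{remark}
UniFrac is often used with reads assigned only to the tips of the tree, that is, its vertices of degree one.
This restriction on $P$ and $Q$ does not change the order of the detection radius.
Indeed, we may take $\rho$ to be a tip, and the suprema in \eqref{eq:JV} and \eqref{eq:M} may be taken over distributions on the tips, since moving mass away from the root does not decrease $R(u)$.
Every distribution needed for the lower bound is then carried by the tips.
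\end{remark}

\section{Example applications}
\label{S:examples}

In this section the implied constants may also depend on the parameters $\gamma$ and $p$.

\subsection{Stars and balanced trees}

Suppose that $T$ is a star, rooted at its center, with branch lengths $\ell_1 \ge \ell_2 \ge \cdots$, and extend this sequence by zeros.
Then
\begin{equation}
\label{eq:star}
h = \ell_{\lfloor N \rfloor + 1},
\qquad
J^2 = \sum_i (\ell_i-h)_+^2,
\qquad
V^4 = \sum_i (\ell_i-h)_+^4 .
\end{equation}
For $S \le N$ branches of unit length, the radius is of order $S^{1/4}/\sqrt{m} + \sqrt{S/N}$.
This is the known rate for comparing two multinomial samples.

Next let $T$ be a complete binary tree whose $2^j$ branches in generation $j$ have length $2^{-j/\gamma}$, where $\gamma>0$.
Suppose that it has more than $j_0 := \lfloor \log_2 N \rfloor$ generations.
Then $\Tc$ consists of the first $j_0$ generations, and
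\[
h \asymp N^{-1/\gamma},
\qquad
J = \sum_{j=1}^{j_0} 2^{j/2-j/\gamma},
\qquad
V^{4/3} \asymp \sum_{j=1}^{j_0} 2^{j/3-4j/(3\gamma)} .
\]
For the lower bound on $V$, use single branches and the uniform distribution.
For the upper bound, note that the arcs whose first branch is in generation $j$ have length $O(2^{-j/\gamma})$, number at most $2^j$, and lie above disjoint subtrees.
Since $m^{3/2} \le N \le m^2$, Theorem~\ref{thm:radius} gives
\[
\eps_{m,n}(T) \asymp
\begin{cases}
m^{-1/2} + N^{-1/\gamma}, & \gamma \ne 4, \\
m^{-1/2}(\log m)^{3/4} + N^{-1/4}, & \gamma = 4.
\end{cases}
\]

These examples show that covering numbers do not determine the radius.
Take $n=m^2$ with $m$ large, and an integer $j_1$ with $16^{j_1}>N$.
Compare the binary tree that has $\gamma=4$ and $4j_1$ generations with the star that has $16^j$ branches of length $2^{-j}$ for $1 \le j \le j_1$.
For both trees, the number of balls of radius $x \le 1$ needed for a cover is of order $\min(x^{-4}, 8^{j_1}/x)$.
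The radius of the first is of order $m^{-1/2}(\log m)^{3/4}$, whereas by \eqref{eq:star} that of the second is of order $m^{-1/2}(\log m)^{1/4}$.

\subsection{A difference that UniFrac misses}

We now prove Theorem~\ref{thm:unifrac}.
Let $T_n$ be a star with one branch of length $1$ and $S$ branches of length $\ell$, where
\[
S := 2 \lceil n^{3/2-\bar p/3} \rceil,
\qquad
\ell := \frac{n^{-1/2+\bar p/6}}{\log n}.
\]
For large $n$ we have $S+1 \le N = n^{3/2}$.
So \eqref{eq:star} gives $h=0$, $J^2 = 1+S\ell^2 \lesssim n^{1/2}$ and $V^4 = 1+S\ell^4 \asymp 1$.
Hence $\eps_{n,n}(T_n) \asymp n^{-1/2}$.

Let $P_n$ and $Q_n$ both put mass $1/2$ at the tip of the long branch.
Let $Q_n$ put mass $1/(2S)$ at each short tip, and let $P_n$ put mass $1/S$ at each of $S/2$ short tips.
Then $Z_1(P_n,Q_n) = \ell/2$.

For a division of the pooled reads into two groups of size $n$, let $\Delta_0$ and $\Delta_1,\ldots,\Delta_S$ be the differences between the group counts at the long tip and the short tips.
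The $Z_p$ statistic is an increasing function of $|\Delta_0|^p + \ell \sum_{i \ge 1} |\Delta_i|^p$.
Let $n_i$ be the pooled count at tip $i$.
A short tip with $n_i \le 1$ contributes the same amount to every division, so we may drop it.
For every division, the other short tips together contribute between $0$ and
\[
\Xi := \ell \sum_{i \ge 1} n_i^p \, 1\{n_i \ge 2\}.
\]
For $i \ge 1$, the probability that $n_i = j$ is at most $(2n/S)^j/j!$, and $n/S \to 0$.
Therefore
\[
\E \, \Xi \lesssim \frac{\ell n^2}{S} \lesssim \frac{n^{\bar p/2}}{\log n} = o(n^{p/2}).
\]
After division by $n^{p/2}$, the statistic is thus $|\Delta_0/\sqrt{n}|^p$ plus an error whose maximum over all divisions tends to $0$ in probability.

For the observed division, $\Delta_0/\sqrt{n}$ converges in law to a centered Gaussian variable $\zeta$ of variance $1/2$.
Since $n_0/n \to 1$ in probability, the central limit theorem for the hypergeometric distribution gives the same limit, in probability, for its conditional law under a random division.
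The law of $|\zeta|^p$ is continuous, so the p-value converges in law to the uniform distribution on $[0,1]$.
The rejection probability therefore tends to $\alpha$, which proves Theorem~\ref{thm:unifrac}.

The failure has a simple cause: sampling noise on one long branch drowns out the evidence from all the short ones.
For $p=1$, formula \eqref{eq:star} and Theorem~\ref{thm:test} show that $\psi^*$ detects the same difference with $O(n^{7/9})$ reads per sample.

\section{Discussion}
\label{S:discussion}

\subsection{Other approaches}
\label{SS:other}

\subsubsection{Tests that ignore the tree}
The optimal rate for comparing two multinomial samples in total variation is due to \citet{CDVV} for equal sample sizes, and to \citet{BV} and \citet{DK} for unequal ones.
The product $m\sqrt{n}$ already appears in that work.
\citet{LCS} study a local version of the problem.
The idea of reweighting an $L^2$ statistic by means of a preliminary sample comes from \citet{DK}, and \citet{KBW} combine it with permutation calibration.
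The factor $r_\pi^{-2/3}$ in \eqref{eq:weight} is the analogue of the weights that \citet{VV} use to test a known multinomial distribution; see also \citet{CC}.
The statistic $U$ is the unbiased kernel statistic of \citet{GBRSS}, and the use of random signs in Subsection~\ref{SS:known} is the classical method described by \citet{IS}.
What a general tree requires in addition is a way to handle nested subtrees of many different sizes.
That is the role of the mass arcs, the cap $\nu w_0$, and the restriction to records.

\subsubsection{Tests based on transport}
\citet{DNNR} studied testing in the KR distance.
For trees they gave a bound in terms of the number of vertices and the longest branch, which is sharp up to logarithms for a path.
For a known null distribution on a general metric space, \citet{DLW} obtained bounds that match up to logarithmic factors.
\citet{LKP} obtain such bounds for two samples, also under privacy constraints, and remove the logarithms for cubes.
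The last two papers run a multinomial test at each spatial scale and combine the outcomes, so their general bounds are expressed through covering numbers.
By Section~\ref{S:examples}, bounds of that form cannot be sharp for all trees and sample sizes.

\citet{SM} derive limit laws for the empirical distance on a fixed finite space, including a fixed tree.
\citet{WCLa} propose a test on trees aimed at sparse differences, and \citet{WCLb} study optimal estimation of the value of $Z_1(P,Q)$.

\subsection{Clumps, subjects and spread placements}

\citet{EM} caution that reads may come in clumps, in which case they should not be treated as independent.
They also allow the placement of a read to be a distribution on the tree.
Theorem~\ref{thm:radius} covers both situations, provided that the independent units can be identified.

Suppose that each unit, whether a spread placement, a clump or a whole subject, yields a probability distribution on $T$.
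Suppose that there are two groups of $m$ and $n$ independent units, identically distributed within each group.
The null hypothesis is that the units of the two groups have the same law, and the alternative is that the two mean distributions are at KR distance at least $\eps$.
Drawing one point from each unit reduces this problem to ours, while units that are point masses reproduce ours.
The minimax radius is therefore exactly $\eps_{m,n}(T)$, with $m$ and $n$ now counting units.

\section{Conclusion}

We have found the smallest weighted UniFrac distance that can be detected from two samples, for every tree and up to constant factors.
The formula depends only on the reference tree and the sample sizes, so it can be evaluated before any sequencing is done.
The distance that measures the size of a difference need not be a good statistic for detecting it.
Differences in $Z_1$ are detected at the optimal rate by $Z_2$, once the branch lengths have been adapted to the tree and to the observed abundances.

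Some questions remain.
We have not tried to optimize the constants, and a version of $\psi^*$ that computes its weight from the pooled reads would avoid splitting the sample.
Also, the term $M$ in Theorem~\ref{thm:test} is necessary in the worst case over $Q$, but we do not claim that it is necessary for each $Q$.
It would be useful to know how far it can be reduced for a community that occupies a small part of a large reference tree.

\end{document}
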